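# Beyond the Breakdown Point: The Price of Scaling Up with a Noisy Verifier

Claude

*Autonomous unpublished manuscript*

## Abstract

Verifying synthesized data can prevent model collapse. We ask how many calls to an imperfect verifier it takes to replace human labels. We assume that each prompt has one right answer, and that a generator places it among $k$ candidates with probability at least $1/2$. The verifier accepts each right answer with probability at least $\phi$ and each wrong answer with probability at most $\psi$. The two rates are known, $\gamma=\phi-\psi>0$, and no question can be asked twice.

Take any learning algorithm whose cumulative cross-entropy on $n$ human-labeled examples is $L_n$. We give a curation procedure, not computationally efficient in general, on whose output this algorithm has expected error $O(L_n/(\gamma^2n))$. It uses no human labels and $n+O(kL_n/\gamma^2)$ verifier calls in expectation. A weak generator is therefore only an additive cost.

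We then determine the role of retraining. For realizable finite classes $\mathcal H$, and rates bounded away from $0$ and $1$, the worst-case number of calls needed to reach error $\varepsilon$ in $r$ rounds is, up to logarithmic factors,
$$\frac{\log|\mathcal H|}{\gamma^2}\Big(\frac1\varepsilon+\frac{k}{\varepsilon^{1/\lceil r/2\rceil}}\Big).$$
We also find the optimal worst-case scaling exponents, for one round and for unlimited rounds, when the generator's failure rate decays as a power of $k$.

## 1 Introduction

Models trained on the output of other models can deteriorate (Shumailov et al., 2024) and lose the scaling laws they have on real data (Dohmatob et al., 2024). Feng et al. (2024) proposed verification as the remedy, because judging an answer is easier than producing one. They analyzed a linear classifier on high-dimensional two-class data, with infinitely many samples. If the verifier keeps right and wrong labels at rates $\phi$ and $\psi$, their classifier is optimal when the generator's error rate is below the *breakdown point* $p_\star=\phi/(\phi+\psi)$, and it fails completely above that point.

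Their broader thesis is that verification can take the place of annotation. This is a quantitative claim, which an infinite-sample limit cannot settle. *Given a learning algorithm and its scaling law on human labels, how many verifier calls buy the same law?*

The natural estimate is discouraging. If the generator needs $k$ attempts to produce the right answer, every label seems to cost $k$ calls. With a noisy verifier even this does not yield a label, since about $\psi k$ wrong answers also pass.

We show that about one call per prompt is enough in the long run. Throughout, answers are unique, and the verifier's known rates hold for every prompt and answer (Assumption 4.1). Our contributions are the following.

- **A transfer theorem for every learner** (Theorem 4.2). The learner's average cross-entropy on real data bounds its error on curated synthetic data, up to a factor $O(\gamma^{-2})$ and the mass of prompts the generator cannot cover. No hypothesis class or noise tolerance is assumed. The procedure may take exponential time.
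- **The optimal trade-off between calls and rounds** (Theorem 5.2), up to logarithmic factors, for realizable finite classes. With one or two rounds, the generator's weakness multiplies the cost. From three rounds on, it leaves the $1/\varepsilon$ term. The upper bound uses one empirical risk minimization per round.
- **Exact worst-case scaling exponents** (Theorem 5.3). Suppose the real-data exponent is $\alpha\in(0,1)$ and lists of size $k$ miss a fraction $k^{-b}$ of the prompts. With verifier errors of both kinds, one round always loses the exponent $\alpha$. Unlimited rounds recover it if and only if $b\ge1$.

All proofs are in the appendices.

## 2 Related Work

**Model Collapse and Verification.** Firdoussi et al. (2024) extend the Gaussian analysis of Feng et al. Yi et al. (2025) and Sheen and Zhou (2026) study verified retraining in linear regression, the former with a biased verifier. Amin et al. (2025) prove convergence on a fixed prompt set, using an external weak labeler and a filter without false positives. Rad et al. (2026) show in a mean-field bandit model that the sign of $\phi-\psi$ decides whether learning succeeds. So it is expected that $\phi>\psi$ permits eventual learning. Our subject is its cost.

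**Learning from Exact Feedback.** The closest work is Rajaraman et al. (2026). They show that with an exact verifier, an adaptive curriculum reduces the reference model's coverage to a burn-in cost and greatly reduces the number of demonstrations. Erez et al. (2024) obtain additive dependence on the number of labels in agnostic bandit classification, also with exact feedback. The additive phenomenon thus originates with them. We show that it survives noise that cannot be averaged away by repetition, that it holds relative to any learner, and how many rounds it then requires. At inference time, by contrast, false positives put a ceiling on resampling (Stroebl et al., 2024).

**Techniques.** Our first procedure descends from the halving algorithm (Littlestone, 1988), specifying sets (Hegedüs, 1995) and noisy generalized binary search (Nowak, 2011). It uses square-root likelihoods as in Barron and Cover (1991) and Walker and Hjort (2001). Lemma B.1 is a standard fast rate under bounded noise (Massart and Nédélec, 2006). The lower bound combines pointer chasing (Nisan and Wigderson, 1993) with the change of measure used for bandits and batched bandits (Auer et al., 2002; Gao et al., 2019).

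## 3 Warmup

Suppose first that the verifier is perfect and that the $k$ candidates always include the right answer. On each new prompt, check the current model's best guess. If it is rejected, check all the candidates. Then retrain.

This recovers the human dataset exactly. A wrong best guess costs at least $\log2$ in cross-entropy, so the expected number of calls is at most $n+kL_n/\log 2$.

Now take $\phi=0.9$, $\psi=0.1$ and $k=1000$. Three things go wrong.

1. A tenth of the right guesses are rejected. Even a perfect model then spends about $100$ calls per prompt.
2. Each search accepts about $100$ wrong answers and at most one right answer. Asking again does not help, because a fixed verifier repeats its mistakes.
3. The learner's guarantee concerns clean data, and a single wrong label may void it.

No prompt can be resolved from its own verdicts. Evidence has to be pooled across prompts, and the learner itself will tell us how to pool it.

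## 4 Theoretical Insights

### 4.1 Setting

**Data Distribution.** Prompts are drawn from a distribution $P$, each independently of everything before it. Answers lie in a countable set $\mathcal Y$, and prompt $x$ has one right answer $f^*(x)$. A possibly randomized model $f$ has error $\mathrm{err}(f)=\mathbb P(f(x)\ne f^*(x))$. It cannot call the verifier at test time.

**Learner.** A learner is any measurable map $\mathcal A$ from a finite sequence $S$ of prompt–answer pairs to a conditional distribution $\mathcal A_S(y\mid x)$. Let $S^*_t$ be the first $t$ prompts with their right answers. The learner's cumulative cross-entropy on real data is
$$L_n:=\sum_{t=1}^n\mathbb E\big[-\log\mathcal A_{S^*_{t-1}}(f^*(x_t)\mid x_t)\big],$$
which we assume finite. A test loss of order $t^{-\alpha}$, with $0<\alpha<1$, gives $L_n\asymp n^{1-\alpha}$. If $f^*$ lies in a finite class $\mathcal H$, Bayesian prediction from the uniform prior gives $L_n\le\log|\mathcal H|$.

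We evaluate $\mathcal A_S$ by sampling an answer from it. Greedy decoding at most doubles the error.

**Synthesized Data.** Given $x$, the generator uses fresh randomness to return a set $G(x)$ of at most $k$ answers. A prompt is *covered* if $\mathbb P(f^*(x)\in G(x)\mid x)\ge1/2$. Let $u$ be the probability that a prompt is not covered. For example, if one sample is right with probability at least $1-p$ on every prompt, then $k=\lceil1/(1-p)\rceil$ samples give $u=0$.

**Verifier.** A call submits an answer for one example and returns a verdict $q\in\{0,1\}$.

**Assumption 4.1 (Noisy Verification).** *There are known numbers $0\le\psi<\phi\le1$ with the following property. Conditionally on the prompt, its candidates and everything earlier, a right answer is accepted with probability at least $\phi$, and a wrong answer with probability at most $\psi$. Each answer can be submitted at most once per example.*

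Within these bounds the rates may depend on the prompt, the answer and the past. We write
$$\gamma:=\phi-\psi,\qquad \Delta:=1-\sqrt{\phi\psi}-\sqrt{(1-\phi)(1-\psi)},\qquad \omega:=\frac{\phi(1-\psi)}{\psi(1-\phi)}.$$
Here $\Delta$ is the squared Hellinger distance between the two Bernoulli laws, so $\gamma^2/2\le\Delta\le1$. We use $\omega$ only when $0<\psi<\phi<1$.

### 4.2 Curation Strategy

Imagine the learner training on its own unfiltered answers, one prompt after another. Each possible run is a *lineage*: a sequence $y_{1:t}$ of answers to $x_1,\dots,x_t$, with dataset $S(y_{1:t})$. We use the verifier to select among lineages.

The empty lineage has weight $W_0=1$. For $t=1,\dots,n$, do the following.

1. **Predict.** Draw $x_t$ and form
$$\mu_t(y)=\frac{\sum_{y_{<t}}W_{t-1}(y_{<t})\,\mathcal A_{S(y_{<t})}(y\mid x_t)}{\sum_{y_{<t}}W_{t-1}(y_{<t})}.$$
2. **Check or search.** If some answer $\hat y$ has $\mu_t(\hat y)>1/2$, submit only $\hat y$. Otherwise draw $G(x_t)$ and submit all its members.
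3. **Reweight.** Let $w_t(y)$ be the *square root* of the probability of this step's verdicts, computed as if $y$ were right and the verdicts were independent with rates exactly $\phi$ and $\psi$. Set
$$W_t(y_{<t},y)=W_{t-1}(y_{<t})\,\mathcal A_{S(y_{<t})}(y\mid x_t)\,w_t(y).$$

Finally, draw $\tau$ uniformly from $\{0,\dots,n-1\}$ and draw a lineage with probability proportional to $W_\tau$. Its dataset $\widehat S$ is the curated dataset. The strategy does not need to know $L_n$ or $u$.

### 4.3 Performance of Models Trained on Curated Data

**Theorem 4.2.** *Let Assumption 4.1 hold. For every distribution $P$, target $f^*$, learner $\mathcal A$, generator and $n\ge1$, put*
$$\varepsilon_n:=\frac{4L_n}{\Delta n}+u .$$
*Then $\mathbb E\,\mathrm{err}(\mathcal A_{\widehat S})\le\varepsilon_n$. In expectation, the strategy invokes the generator on at most $n\varepsilon_n$ prompts and makes at most $n(1+k\varepsilon_n)$ verifier calls.*

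The dataset $\widehat S$ may contain wrong answers, and we assumed nothing about how $\mathcal A$ treats such data. Lineages on which the learner goes astray lose weight.

The proof (Appendix A) compares all lineages with the true one. The true lineage has a total handicap of $L_n$ in expected log-weight. Every wrong confident guess, and every search on a covered prompt, recovers at least $\Delta/4$ of that handicap on average.

### 4.4 Some Consequences of Theorem 4.2

**No Breakdown Point.** Let the generator be right with probability at least $1-p>0$ on every prompt, and let $L_n=O(n^{1-\alpha})$. Then the error is $O(n^{-\alpha}/\Delta)$, and the expected number of calls is
$$n+O\Big(\frac{n^{1-\alpha}}{\Delta(1-p)}\Big)=(1+o(1))\,n .$$
This holds on both sides of $p_\star$. The error bound does not depend on $p$.

**Scaling Laws for the Error Rate.** Suppose we only know that a predictor makes $K_n$ expected mistakes while learning from $n\ge2$ real examples. Mix its prediction with the generator of the previous paragraph, giving the generator weight $1/n$. The resulting learner has $L_n\le2+K_n\log(n/(1-p))$. So these laws also transfer, up to a logarithm.

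**Other Kinds of Verification.** Suppose the verifier can also answer other yes/no questions about the right answer, with the same noise model. If a known procedure identifies any answer from $k$ *noiseless* adaptive questions, then Theorem 4.2 holds with this $k$ and $u=0$.

If answers are strings of a fixed length over a vocabulary $V$, and the verifier judges prefixes, it holds with $k=|V|$ and $u=0$. No generator is needed, and the length enters only through $L_n$.

**Human Labels in Place of Search.** Replace each search by a request for the true label. Then the expected error is at most $2L_n/(\Delta n)$, with at most $n$ verifier calls and at most $2L_n$ expected human labels. Measured in human labels, an exponent $\alpha<1$ improves to $\alpha/(1-\alpha)$, however small $\gamma$ is.

**Blind Spots.** Let $0<\psi<\phi<1$, and let the verifier behave arbitrarily on a set of prompts of probability $\beta$. Then Theorem 4.2 holds with $\varepsilon_n$ increased by $\beta(1+2\Delta^{-1}\log\omega)$.

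The claims in the last three items are proved in Appendix A.3.

## 5 The Number of Rounds

The strategy above updates after every prompt. Retraining is expensive, so we now limit it.

### 5.1 Setting

In each *round*, a pipeline uses the results of earlier rounds to pick finitely many examples, and for each of them a rule for generating and submitting answers. The rule may react to verdicts on its own example, but not to verdicts on other examples in the same round. Any computation is allowed between rounds.

Filtering as in Feng et al., best-of-$k$ selection, and resampling until acceptance are all one-round pipelines.

### 5.2 A Pipeline with a Learned Critic

Fix a finite class $\mathcal H$ of deterministic models with $\log|\mathcal H|\le L$, where $L\ge1$. Put $\theta=(\phi+\psi)/2$. To *fit* a batch of calls $(x,y,q)$ is to find
$$\arg\max_{h\in\mathcal H}\sum_{(x,y,q)}(q-\theta)\,\mathbf 1[h(x)=y].$$

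Fix an integer $1\le j\le\log_2(1/\varepsilon)$. Put $\epsilon_i=\varepsilon^{i/j}$ and $n_i=\lceil64L/(\gamma^2\epsilon_i)\rceil$. Stage $i=1,\dots,j$ produces a model $f_i$ as follows.

- **Critic round.** Draw $n_i$ fresh prompts, submit only $f_{i-1}(x)$ on each, and fit $h_i'$. Flag the set $F_i=\{x:h_i'(x)\ne f_{i-1}(x)\}$. For $i=1$, skip this round and flag everything.
- **Search round.** Draw $n_i$ fresh prompts, submit all of $G(x)$ on those in $F_i$, and fit $h_i$. Let $f_i=h_i$ on $F_i$ and $f_i=f_{i-1}$ elsewhere.

**Proposition 5.1.** *Let Assumption 4.1 hold, and suppose some $h^\circ\in\mathcal H$ has $\mathrm{err}(h^\circ)+u\le\gamma\varepsilon/16$. The pipeline uses $2j-1$ rounds and achieves $\mathbb E\,\mathrm{err}(f_j)\le5\varepsilon$. Its expected number of calls is at most*
$$\frac{65L}{\gamma^2}\Big(\frac2\varepsilon+\frac{6jk}{\varepsilon^{1/j}}\Big).$$

### 5.3 The Optimal Number of Calls

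Let $B_r(L,k,\varepsilon)$ be the infimum of the budgets $B$ with the following property. For every class with $\log|\mathcal H|\le L$, some $r$-round pipeline reaches expected error at most $\varepsilon$ with at most $B$ expected calls. It must do so for every $P$, every $f^*\in\mathcal H$, every generator with list size $k$ and $u=0$, and every verifier obeying Assumption 4.1.

**Theorem 5.2.** *Let $0<\psi<\phi<1$, $r\ge1$, $k\ge2$ and $\varepsilon\le1/64$. Put $\ell=\log(k/\varepsilon)$ and $\kappa=\gamma\,\omega\log\omega$, and let $L\ge2\ell^2$. For absolute constants $c,C>0$,*
$$\frac{c}{\kappa\,\ell^2}\;\le\;\frac{B_r(L,k,\varepsilon)}{L\big(\varepsilon^{-1}+k\,\varepsilon^{-1/\lceil r/2\rceil}\big)}\;\le\;\frac{C\,\ell}{\gamma^2}.$$
*The lower bound holds even for independent verdicts with rates exactly $\phi$ and $\psi$, and even if the pipeline chooses its own prompts.*

When $\phi$ and $\psi$ stay in a compact subset of $(0,1)$, we have $\kappa\asymp\gamma^2$. The bounds then match in every parameter, up to powers of $\ell$.

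In practice the chance of finding the right answer keeps growing with the number of samples (Brown et al., 2024). The next theorem lets the pipeline choose its list sizes.

**Theorem 5.3.** *Fix $0<\psi<\phi<1$, $\alpha\in(0,1)$ and $b>0$. Consider all tasks with a verifier obeying Assumption 4.1, a given learner satisfying $L_n\le1+n^{1-\alpha}$ for all $n$, and a generator whose lists of size $k$ have $u\le k^{-b}$ for all $k$. As $B\to\infty$, the optimal worst-case expected error with $B$ expected calls is $B^{-\alpha'+o(1)}$, where*
$$\frac1{\alpha'}=\begin{cases}\dfrac1\alpha+\dfrac1b&\text{with one round,}\\[2mm] \dfrac1\alpha+\max\Big\{0,\dfrac1b-1\Big\}&\text{with unlimited rounds.}\end{cases}$$

### 5.4 Lessons Learned

**The Third Round Is the First to Help.** Take $k\asymp\varepsilon^{-1/2}$, fix the verifier and ignore logarithms. One or two rounds need $L\varepsilon^{-3/2}$ calls. Three rounds need $L/\varepsilon$, which is also the worst-case number of human labels.

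With a perfect verifier the critic rounds can be skipped, since a rejection flags an error directly. With a noisy one, locating the errors and repairing them take separate rounds.

**The Transition Is at $b=1$.** The real-data exponent can be guaranteed exactly when $b\ge1$. This condition involves the generator's hardest prompts, and not the values of $\phi$ and $\psi$. For $\alpha=1/2$ and $b=1$, one round gives exponent $1/3$ and iteration gives $1/2$.

**Ranking Alone Does Not Give an Additive Cost.** Feng et al. suggest that the ability to rank answers is what a verifier needs. Assumption 4.1 asks for more: one threshold that works across prompts. Our savings depend on it.

**Proposition 5.4.** *Replace Assumption 4.1 by the following: verdicts are independent, each answer is submitted at most once per example, and on each prompt the acceptance probability of the right answer exceeds that of every wrong answer by at least $1/4$. For $k\ge3$, and $\varepsilon,L$ as in Theorem 5.2, the worst-case number of calls is at least $c\,kL/(\varepsilon\ell^2)$, for any number of rounds.*

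## 6 Discussion and Limitations

Under Assumption 4.1 and with a covering generator, checking has to be paid for on every prompt. Searching has to be paid for only in proportion to what the learner still has to learn. This makes precise the advantage of verification over generation that motivated Feng et al.

The results have four limitations.

- **Answers are unique.** Tasks with many valid outputs, such as summarization, are not covered.
- **The verifier's rates hold answer by answer.** Feng et al. use averaged rates, which also describe a deterministic, biased pruner. For such a pruner we have only the blind-spot bound, which leaves an error floor.
- **Lineage selection is not efficient.** Take the Bayesian parity learner and a generator that guesses one random bit. A polynomial-time implementation would then learn parities with noise, which is believed to be hard (Blum et al., 2003). Proposition 5.1 is efficient only relative to its fitting oracle.
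- **The lower bounds are worst-case.** Particular tasks can be much easier, and we report no experiments.

## A Proof of Theorem 4.2

### A.1 The Potential Argument

Write $y_t^*=f^*(x_t)$. We treat a question as a set $Q\subseteq\mathcal Y$, which is true if $y_t^*\in Q$. Submitting $y$ is the question $\{y\}$. A question *separates* two answers if it contains exactly one of them.

All questions of step $t$ are chosen before any of that step's verdicts. Let $s_t$ be the $\mu_t$-mass of the answers that at least one of these questions separates from $y_t^*$.

**Lemma A.1.** $\Delta\sum_{t=1}^n\mathbb E\,s_t\le L_n$.

*Proof.* Almost surely the true lineage has positive weight at every step. Put
$$R_t=\sum_y\mu_t(y)\,\frac{w_t(y)}{w_t(y_t^*)}.$$
Step $t$ multiplies the total weight by $\sum_y\mu_t(y)w_t(y)$. The final total weight is at least the weight of the true lineage, so
$$\prod_{t=1}^n R_t\ge\prod_{t=1}^n\mathcal A_{S^*_{t-1}}(y_t^*\mid x_t).$$
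Therefore
$$\sum_t(1-R_t)\le-\sum_t\log R_t\le-\sum_t\log\mathcal A_{S^*_{t-1}}(y_t^*\mid x_t).\tag{1}$$

Condition on the past, on $x_t$ and on the questions. The ratio $w_t(y)/w_t(y_t^*)$ has one factor per question, and the factor is $1$ unless the question separates $y$ from $y_t^*$.

Suppose $y_t^*\in Q$ and $y\notin Q$. Given the earlier verdicts, $Q$ is accepted with some probability $a\ge\phi$. The factor has conditional mean
$$a\sqrt{\frac\psi\phi}+(1-a)\sqrt{\frac{1-\psi}{1-\phi}}\le1-\Delta,$$
because the left side decreases in $a$ and equals $1-\Delta$ at $a=\phi$.

If instead $y\in Q$ and $y_t^*\notin Q$, then $a\le\psi$ and the mean is
$$a\sqrt{\frac\phi\psi}+(1-a)\sqrt{\frac{1-\phi}{1-\psi}}\le1-\Delta.$$
A term with a zero denominator corresponds to an outcome of probability zero and is omitted.

By the tower property, the ratio has mean at most $1-\Delta$ if $y$ is separated from $y_t^*$. Otherwise it equals $1$. Hence $\mathbb E[1-R_t]\ge\Delta\,\mathbb Es_t$. Taking expectations in (1) proves the lemma. ∎

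### A.2 Errors and Calls

Let $z_t=1-\mu_t(y_t^*)$ at a check, and $z_t=1$ at a search. There are three cases to consider.

- At a check with $\hat y=y_t^*$, we have $s_t=z_t$.
- At a check with $\hat y\ne y_t^*$, we have $s_t=\mu_t(\hat y)>1/2\ge z_t/2$.
- At a search on a covered prompt, $y_t^*$ is submitted with conditional probability at least $1/2$. When it is, $s_t=1-\mu_t(y_t^*)\ge1/2$. So $s_t$ has conditional mean at least $z_t/4$.

Uncovered prompts have probability $u$. Thus $\mathbb Ez_t\le4\,\mathbb Es_t+u$, and Lemma A.1 gives $\sum_t\mathbb Ez_t\le n\varepsilon_n$.

The prompt $x_t$ is independent of the first $t-1$ steps, so
$$\mathbb E\,\mathrm{err}(\mathcal A_{\widehat S})=\frac1n\sum_{t=1}^n\mathbb E[1-\mu_t(y_t^*)]\le\frac1n\sum_{t=1}^n\mathbb Ez_t\le\varepsilon_n.$$
The number of searches is at most $\sum_tz_t$. Each search costs at most $k$ calls and each check costs one. ∎

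### A.3 Variants

**Other questions.** Change only the search step. Given a decision tree of depth $k$ that identifies every answer, walk down from the root, always moving to the child that receives more $\mu_t$-mass. Ask all questions on this path.

The answers not separated from $y_t^*$ either form the singleton at the end of the path or all leave the path through the same lighter child. In both cases their mass is at most $1/2$. So $s_t\ge1/2$, and Appendix A.2 applies with $u=0$.

For prefix questions, take the longest prefix of $\mu_t$-mass above $1/2$. At a search it is not a complete answer. Ask about its $|V|$ one-token extensions. Each extension has mass at most $1/2$, and so does the complement of their union. Again $s_t\ge1/2$.

**Human labels.** At a request, set $w_t(y)=\mathbf 1[y=y_t^*]$. Then (1) still holds, and $1-R_t=1-\mu_t(y_t^*)\ge1/2$. At a check, $1-R_t$ has conditional mean at least $\Delta z_t/2\ge0$. So the expected number of requests is at most $2L_n$, and $\sum_t\mathbb Ez_t\le2L_n/\Delta$.

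**Blind spots.** At most two singleton questions separate any two answers, and their factors are at most $\sqrt{\phi/\psi}$ and $\sqrt{(1-\psi)/(1-\phi)}$. So $R_t\le\sqrt\omega$ always.

In (1), use $-\log R_t\ge-\frac12\log\omega$ on blind prompts and $-\log R_t\ge1-R_t$ on the others. This gives Lemma A.1 for the other prompts, with $L_n+\frac12n\beta\log\omega$ in place of $L_n$. On blind prompts use $z_t\le1$.

**One round.** Search on every prompt. The calls then form a single round, and there are at most $nk$ of them. On covered prompts, $s_t$ has conditional mean at least $(1-\mu_t(y_t^*))/2$. Hence
$$\mathbb E\,\mathrm{err}(\mathcal A_{\widehat S})\le\frac{2L_n}{\Delta n}+u.\tag{2}$$

## B Proof of Proposition 5.1

Call a prompt *good* if it is covered and $h^\circ$ answers it correctly. The other prompts have probability $\eta\le\gamma\varepsilon/16$.

Consider one round with $n$ prompts, and condition on the earlier rounds. Let $d_t(h)$ be the contribution of example $t$ to the fitting objective of $h^\circ$, minus its contribution to that of $h$.

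**Lemma B.1.** *Suppose there are sets of prompts $A_h$, fixed before the round, such that $|d_t(h)|\le\mathbf 1[x_t\in A_h]$. Suppose also that $\mathbb E[d_t(h)\mid\text{past},x_t]\ge\gamma/4$ whenever $x_t\in A_h$ is good. Then the fitted model $\hat h$ satisfies*
$$\mathbb E\,P(A_{\hat h})\le\frac{64L}{\gamma^2n}+\frac{16\eta}\gamma.$$

*Proof.* Let $\lambda=\gamma/8$. Since $e^v\le1+v+v^2$ for $|v|\le1$,
$$\mathbb E\big[e^{-\lambda d_t(h)}\mid\text{past},x_t\big]\le1-\frac{\gamma^2}{64}\mathbf 1[x_t\in A_h]+\frac\gamma4\mathbf 1[x_t\text{ is not good}].$$
Average over $x_t$, iterate over $t$ and sum over $h$. This gives
$$\mathbb E\sum_{h\in\mathcal H}\exp\Big(-\lambda\sum_td_t(h)+\frac{n\gamma^2}{64}P(A_h)\Big)\le e^{L+n\gamma\eta/4}.$$
Keep only the term $h=\hat h$, for which $\sum_td_t(\hat h)\le0$, and apply Jensen's inequality. ∎

For $n=n_i$, the bound is at most $\epsilon_i+\varepsilon\le2\epsilon_i$. Let $E_i=\{x:f_i(x)\ne h^\circ(x)\}$.

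**Critic round.** Let $A_h$ be the set where exactly one of $h$ and $h^\circ$ agrees with $f_{i-1}$. Take a good prompt in $A_h$. If $f_{i-1}$ is right there, then $d_t(h)=q-\theta$. If it is wrong, then $d_t(h)=\theta-q$. In both cases the conditional mean is at least $\gamma/2$. Since $A_{h_i'}=F_i\triangle E_{i-1}$,
$$\mathbb E\,P(F_i\triangle E_{i-1})\le2\epsilon_i.$$

**Search round.** Let $A_h=F_i\cap\{h\ne h^\circ\}$. An answer scores $1-\theta$, $-\theta$ or $0$, so differences are at most $1$ in absolute value. On a good prompt in $F_i$, the right answer has mean score at least $\frac12\cdot\frac\gamma2$, and every wrong answer has mean score at most $0$. So
$$\mathbb E\,P(F_i\cap\{h_i\ne h^\circ\})\le2\epsilon_i.$$

**Conclusion.** We have $E_i\subseteq(E_{i-1}\setminus F_i)\cup(F_i\cap\{h_i\ne h^\circ\})$, where the first set is empty for $i=1$. So $\mathbb EP(E_i)\le4\epsilon_i$, and $\mathbb E\,\mathrm{err}(f_j)\le4\varepsilon+\mathrm{err}(h^\circ)\le5\varepsilon$.

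Also $\mathbb EP(F_i)\le4\epsilon_{i-1}+2\epsilon_i\le6\epsilon_{i-1}$, which holds trivially for $i=1$ with $\epsilon_0=1$. The expected number of calls is therefore at most
$$\sum_{i=1}^jn_i(1+6k\epsilon_{i-1})\le\frac{65L}{\gamma^2}\Big(\sum_{i=1}^j\frac1{\epsilon_i}+6jk\,\varepsilon^{-1/j}\Big).$$
Since $\varepsilon^{-1/j}\ge2$, the geometric sum is at most $2/\varepsilon$. ∎

## C Lower Bounds and Proofs of the Remaining Results

### C.1 A Decoy Lemma

A *labeling* of a finite set $Z$ assigns to each point an answer or a symbol $\bot$ that cannot be submitted. Let $\xi$ be a random parameter with finitely many values, and let $h_\xi$ be a labeling determined by it.

Let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_r\subseteq\sigma(\xi)$ be $\sigma$-fields. For each $1\le t\le r$, let $g_t$ be an $\mathcal F_t$-measurable labeling, called the *decoy*. A submittable pair $(z,y)$ is *$t$-discrepant* if exactly one of $h_\xi(z)$ and $g_t(z)$ equals $y$.

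The task has $m$ blocks. Prompts are uniform on $[m]\times Z$, and each block is labeled using an independent copy of $\xi$. The generator does not depend on these parameters. Verdicts are independent, with rates exactly $\phi$ and $\psi$. The pipeline may create any number of examples with prompts of its choice.

**Lemma C.1.** *Let $0<\psi<\phi<1$ and suppose that:*

1. *for every $t$, each pair is $t$-discrepant with probability at most $\pi$ given $\mathcal F_{t-1}$;*
2. *given $\mathcal F_r$, the parameter $\xi$ is uniform on at least two values, whose labelings pairwise differ on at least a fraction $2\delta$ of $Z$.*

*Then every $r$-round pipeline with at most $B=m/(64\kappa\pi)$ expected calls has expected error at least $\delta/8$. Both expectations include the random parameters.*

*Proof.* **Nominal costs.** Consider one example and its rule in one round. Draw in advance a verdict for every answer not yet submitted. Let $\nu(y)$ be the probability that the rule submits $y$ when all these bits are Bernoulli$(\psi)$. Call $\sum_y\nu(y)$ the *nominal cost*. It is known at the start of the round.

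Under any labeling, at most one of the bits is Bernoulli$(\phi)$ instead. So the actual probability of submitting $y$ lies in the interval
$$\Big[\frac{1-\phi}{1-\psi}\,\nu(y),\ \frac\phi\psi\,\nu(y)\Big].\tag{3}$$
In particular, the expected total nominal cost is at most $B(1-\psi)/(1-\phi)$.

**Stopping.** Fix a block, and write $\xi$ for its parameter. Stop the pipeline at the start of any round that would take this block's cumulative nominal cost above
$$N=\frac{8B(1-\psi)}{m(1-\phi)}.$$
By Markov's inequality, the probability of stopping, averaged over the blocks, is at most $1/8$.

**The decoy process.** Run the same stopped pipeline, but in round $t$ answer the calls in this block according to $g_t$. The history before round $t$, including that round's rules and the decision to stop, is then a function of $g_1,\dots,g_{t-1}$ and of randomness independent of $\xi$. So it is conditionally independent of $\xi$ given $\mathcal F_{t-1}$.

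By (3) and condition 1, the expected number of $t$-discrepant calls in this block during round $t$ is at most $(\phi/\psi)\pi$ times the block's expected nominal cost in that round. Summed over the rounds, this is at most $(\phi/\psi)\pi N$.

**Comparison.** Compare the joint laws of the parameters, the pipeline's randomness and the stopped transcript in the two processes. A call that is not discrepant has the same conditional law in both. A discrepant call contributes at most
$$\mathrm{KL}(\phi\|\psi)+\mathrm{KL}(\psi\|\phi)=\gamma\log\omega$$
to the relative entropy. By the chain rule,
$$\mathrm{KL}(\text{decoy}\,\|\,\text{real})\le\gamma\log\omega\cdot\frac\phi\psi\,\pi N=\frac{8\kappa\pi B}m=\frac18.$$
By Pinsker's inequality, the total variation distance is at most $1/4$.

Consider the event that the pipeline is not stopped and its error on the block is below $\delta$. In the decoy process, the output is conditionally independent of $\xi$ given $\mathcal F_r$. By condition 2 and the triangle inequality, a fixed model has error below $\delta$ for at most one of the possible values of $\xi$.

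So the event has probability at most $1/2$ in the decoy process, and at most $3/4$ in the real one. Averaged over blocks, the error on a block is therefore at least $\delta$ with probability at least $1-\frac34-\frac18=\frac18$. ∎

### C.2 Four Families

In the first three families $Z=[M]$. The answer is $1$ everywhere except at one point $a$, where it is $c\in[k]$. All three satisfy the conditions of Lemma C.1 with $\delta=1/(2M)$.

| Family | Parameter | Rounds | $\sigma$-fields | Decoy | $\pi$ |
|---|---|---|---|---|---|
| (a) | $a$ uniform, $c=2$, $M\ge2$ | any | trivial | $1$ everywhere | $1/M$ |
| (b) | $a=1$, $c$ uniform | any | trivial | $\bot$ at $a$, else $1$ | $1/k$ |
| (c) | $a,c$ independent and uniform | one | $\mathcal F_0$ trivial, $\mathcal F_1=\sigma(a)$ | $\bot$ at $a$, else $1$ | $1/(Mk)$ |

**Family (d), for $2j$ rounds.** Let $Z=[M]^j$ and
$$\xi=(c_0,a_1,c_1,\dots,a_j,c_j),$$
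with independent uniform entries $c_i\in[k]$ and $a_i\in[M]$. Let $D(z)$ be the length of the longest common prefix of $z$ and $(a_1,\dots,a_j)$, and set $h_\xi(z)=c_{D(z)}$. The task is a rule with an exception, which has its own exception, and so on.

Let $\mathcal F_t$ be generated by the first $t$ entries of $\xi$. The decoys are as follows.

- For $t=2i+1$, let $g_t(z)=c_{\min(D(z),i)}$. A discrepancy requires $D(z)\ge i+1$ and $y\in\{c_i,c_{D(z)}\}$. Given $\mathcal F_{t-1}$, the first event has probability at most $1/M$. Given also all the $a$'s, the second has probability at most $2/k$.
- For $t=2i$, let $g_t(z)=c_{D(z)}$ if $D(z)<i$, and $g_t(z)=\bot$ otherwise. A discrepancy requires $D(z)\ge i$ and $y=c_{D(z)}$. Given $\mathcal F_{t-1}$, this has probability at most $1/(Mk)$.

Each $g_t$ is $\mathcal F_t$-measurable. Given $\mathcal F_{2j}$, only $c_j$ is undetermined, and it labels exactly one point. So Lemma C.1 applies with $\pi=2/(Mk)$ and $\delta=M^{-j}/2$.

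### C.3 Proof of Theorem 5.2

**Upper bound.** Apply Proposition 5.1 with $\varepsilon/5$ in place of $\varepsilon$ and with $j=\min\{\lceil r/2\rceil,\lfloor\log_2(5/\varepsilon)\rfloor\}$. Then $2j-1\le r$ and $j=O(\ell)$. Also $(5/\varepsilon)^{1/j}\le5\,\varepsilon^{-1/\lceil r/2\rceil}$.

**Lower bound.** Let the generator always return $[k]$, so that $u=0$. Put $j=\lceil r/2\rceil$ and $m=\lfloor L/(2\ell^2)\rfloor\ge L/(4\ell^2)$. We use three instances.

- Family (a) with $M=\lfloor1/(32\varepsilon)\rfloor$. It has $1/\pi\ge1/(64\varepsilon)$.
- If $j\le\log_2(1/\varepsilon)$, family (d) with $M=\lfloor(32\varepsilon)^{-1/j}\rfloor\ge1$. It has $1/\pi\ge k\varepsilon^{-1/j}/128$, and it applies because $r\le2j$.
- If $j>\log_2(1/\varepsilon)$, family (b) with $M=1$. It has $1/\pi=k\ge k\varepsilon^{-1/j}/2$.

In each instance $\xi$ takes at most $e^{2\ell^2}$ values. For family (d), this follows from $\ell>4$ and
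$$j\log M+(j+1)\log k\le\ell+(1.45\ell+1)\ell\le2\ell^2.$$
So the class of all labelings of the $m$ blocks has $\log|\mathcal H|\le L$.

In each instance we also have $\delta/8\ge2\varepsilon$. Lemma C.1 therefore gives $B_r\ge m/(64\kappa\pi)$. Taking the larger of the two applicable bounds proves the theorem. ∎

### C.4 Proof of Theorem 5.3

**Upper bounds.** Take $n=\lceil\varepsilon^{-1/\alpha}\rceil$ and $k=\lceil\varepsilon^{-1/b}\rceil$. Theorem 4.2 gives error $O(\varepsilon)$ with $O(\varepsilon^{-1/\alpha}(1+\varepsilon^{1-1/b}))$ expected calls. In one round, (2) gives error $O(\varepsilon)$ with $O(\varepsilon^{-1/\alpha-1/b})$ calls.

**Lower bounds.** For large $M$, use families (a), (b) and (c) with
$$k=\lceil M^{1/b}\rceil,\qquad \Lambda=2+\log(Mk),\qquad m=\lfloor M^{1/\alpha-1}\Lambda^{-1/\alpha}\rfloor.$$
We first check that these tasks meet the theorem's conditions.

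Let the list of size $k'$ be $[k']$. For $k'\ge k$ it misses nothing. For $k'<k$ it misses a mass of at most $1/M\le(k')^{-b}$.

Let the learner predict from the equal mixture of two laws on answer sequences. The first draws a labeling uniformly from the class, and has cumulative loss at most $m\Lambda$. The second draws answers independently from $(1-\frac1M)\,\mathbf 1_{\{1\}}+\frac1M\,\mathrm{Unif}[k]$, and has expected loss at most $\Lambda/M$ per example. So for every target in the class and every $n$,
$$L_n\le\log2+\Lambda\min\{n/M,\,m\}\le1+\Lambda\,(n/M)^{1-\alpha}m^\alpha\le1+n^{1-\alpha}.$$

Neither the learner nor the generator depends on the hidden parameters. By Lemma C.1, the error is at least $1/(16M)$ for all budgets up to $m/(64\kappa\pi)$. This threshold is

- $M^{1/\alpha-o(1)}$ for family (a), with any number of rounds;
- $M^{1/\alpha+1/b-1-o(1)}$ for family (b), with any number of rounds;
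- $M^{1/\alpha+1/b-o(1)}$ for family (c), with one round.

These match the upper bounds. ∎

### C.5 Proof of Proposition 5.4

Take $Z=[M]$ with $M=\lfloor1/(32\varepsilon)\rfloor$, and take $m$ as in Appendix C.3. The answer is $1$ except at a uniform point $a$, where it is an independent uniform $c\in\{2,\dots,k\}$. The generator returns $[k]$.

The verifier always accepts answer $1$ with probability $1/2$. It accepts any other answer with probability $3/4$ if that answer is right, and $1/4$ if it is wrong. On every prompt the right answer leads by at least $1/4$.

The pipeline can simulate calls on answer $1$ by itself, so we may identify this answer with $\bot$. Apply Lemma C.1 with $(\phi,\psi)=(3/4,1/4)$, trivial $\sigma$-fields, and the decoy that equals $\bot$ everywhere. Then $\pi=1/(M(k-1))$ and $\delta=1/(2M)\ge16\varepsilon$, for any number of rounds. The number of calls is therefore $\Omega(mMk)=\Omega(kL/(\varepsilon\ell^2))$. ∎
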